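# Optimal Cache Use for Stencil Operators under Limited Associativity

Claude

*Autonomous unpublished manuscript*

How well a stencil operator can use a set-associative cache depends on the array dimensions, which enter through the interference lattice. We determine this dependence for one application of a stencil, containing the nearest-neighbor star, to a sufficiently large $d$-dimensional array in column-major order. Only reads of the input array are charged, and the order of evaluation and the replacement decisions are chosen optimally. First, we prove lower bounds that depend on the lattice and hold for every order of evaluation. Then we match them, up to a factor depending only on the dimension and the stencil radius, for every cache and every lattice. Apart from explicitly described degenerate cases, an $a$-way cache incurs $\Theta(1/R)$ replacement misses per line of the array, where $R=\min_{2\le k\le d}(a\lambda_1\cdots\lambda_k)^{1/(k-1)}$ and the $\lambda_i$ are the successive minima of the lattice. This identifies the grids on which limited associativity is harmful. Finally, we find the exact leading constant for box stencils on almost all array shapes whose rows are aligned with cache lines. On these shapes a direct-mapped cache is asymptotically as good as a fully associative cache of the same size.

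## 1. Introduction

Frumkin and Van der Wijngaart [6, 7] asked how far the cache misses of a stencil operator can be reduced by reordering its iteration space. For a large grid of $N$ points and a cache of $S$ one-word lines, they showed that $\Omega(NS^{-1/(d-1)})$ replacement misses are unavoidable. They also built conflict-free tiles from the interference lattice, the set of index vectors that the cache does not distinguish from zero. These tiles give $O(NS^{-1/d})$ replacement misses, multiplied by a power of the lattice eccentricity $\lambda_d/\lambda_1$.

The two exponents differ even for the best lattices. In [6] the gap is closed for suitable grids when the associativity exceeds the diameter of the stencil. Moreover, the lower bound does not depend on the lattice. It therefore cannot tell whether the *unfavorable* grids observed in [6] are bad for every order of evaluation, or only for the orders that were tried.

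We settle both questions for large grids. Consider an $a$-way cache of $M$ lines with $w$ words each. Let $\lambda_1\le\dots\le\lambda_d$ be the successive minima of the interference lattice, taken at the level of cache lines, and put

$$R=\min_{2\le k\le d}\,(a\lambda_1\cdots\lambda_k)^{1/(k-1)}. \tag{1}$$

Suppose that each side of the grid, measured in lines, exceeds a suitable constant multiple of $R$. Theorem 1 shows that the least number of replacement misses has order $N/(wR)$, unless $R$ is bounded or the lattice contains a very short vector of an explicit kind. In these remaining cases the theorem also gives the order, which is at least $N/w$.

In three dimensions the main case of the theorem reads

$$\frac Nw\left(\frac1{\sqrt M}+\frac{\lambda_3}{M}\right).$$

Thus, once the shortest lattice vector passes a fixed threshold, the last minimum decides whether the grid is favorable. A lattice of unbounded eccentricity can be as good as any. A lattice with no short vectors can force polynomially more replacement misses than a fully associative cache would incur.

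Our second result concerns the leading constant. Suppose that $\lambda_d$ is small, and the sides of the grid are large, compared with $M^{1/(d-1)}$. The condition on $\lambda_d$ holds for almost all array shapes. For box stencils on arrays with aligned rows, Theorem 2 then gives the optimum up to a factor $1+o(1)$, and the answer is independent of the associativity. For the 7-point stencil and one-word lines, the same construction in a direct-mapped cache improves the constant obtained by Hupp and Jacob [12] for a fully associative cache. The construction uses a lattice basis that is deliberately far from reduced.

## 2. Cache and Lattice Geometry

*Stencil operators.* Fix $d\ge2$ and $r\ge1$. A stencil is a set $K\subset\mathbb Z^d\cap[-r,r]^d$ that contains $0,\pm e_1,\dots,\pm e_d$. The grid is $G=\prod_i\{0,\dots,n_i-1\}$, and $N=|G|$. The *task* $x\in G$ computes an output $q(x)$ by reading, one at a time, the values $u(x+k)$ with $k\in K$ and $x+k\in G$. A *schedule* runs the tasks one after another. It chooses their order and the order of the reads within each task.

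We write $|\cdot|$ for the maximum norm of a vector. The constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $d$ and $r$.

*Cache model.* We use the model of [7]. The cache has $z$ sets, each holding $a$ lines of $w$ words, so that $M=az$ and $S=Mw$. It is direct-mapped if $a=1$ and fully associative if $z=1$. The value $u(x)$ has address

$$A=x_1+n_1x_2+\dots+n_1\cdots n_{d-1}x_d .$$

It belongs to line $\lfloor A/w\rfloor$, which can be held only in set $\lfloor A/w\rfloor\bmod z$. The array is neither copied nor rearranged, and only reads of $u$ pass through the cache.

The cache starts empty, so there are $\lceil N/w\rceil$ cold misses. All other misses are *replacement misses*. Let $\rho$ be their minimum number over all schedules and all replacement decisions. We measure the size of the grid by

$$n_*=\min(n_1/w,\,n_2,\dots,n_d).$$

*Segments and the interference lattice.* For $2\le j\le d$ write $n_1\cdots n_{j-1}=w\mu_j+\theta_j$ with $0\le\theta_j<w$. Define $\pi:\mathbb Z^d\to\mathbb Z^d$ by

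$$\pi(x)=\Bigl(\Bigl\lfloor \frac{x_1+\sum_{j\ge2}\theta_jx_j}{w}\Bigr\rfloor,\;x_2,\dots,x_d\Bigr).$$

Each fiber $\pi^{-1}(y)$ consists of $w$ consecutive points in the first direction. We call it the *segment* $y$. Its part in $G$ is stored in line $y_1+\sum\mu_jy_j$. Hence two segments compete for the same set exactly when their difference lies in the *interference lattice*

$$L=\{y\in\mathbb Z^d:\ y_1+\mu_2y_2+\dots+\mu_dy_d\equiv0 \pmod z\}.$$

Its determinant is $z$. For $a=w=1$ it is the lattice of [6, 7]. A line is divided between segments only where a new row of $G$ begins, so

$$\#\{\text{segments meeting }G\}\le N/w+N/n_1. \tag{2}$$

*Successive minima.* Let $P_t=L\cap[-t,t]^d$, and let $\lambda_i$ be the least $t$ for which $P_t$ contains $i$ linearly independent vectors. We define $R$ by (1). Minkowski's second theorem [3, Ch. VIII] gives

$$z/d!\le\lambda_1\cdots\lambda_d\le z. \tag{3}$$

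In particular, $1\le R\le R_0$, where $R_0=M^{1/(d-1)}$. We also use

$$|P_t|\asymp\prod_{i=1}^d\max(1,t/\lambda_i). \tag{4}$$

The upper bound follows from [9, Theorem 1.5]. For the lower bound, take independent $v_i\in L$ with $|v_i|=\lambda_i$ and count the sums $\sum c_iv_i$ with integers $|c_i|\le t/(d\lambda_i)$.

*Footprints and contacts.* The *footprint* of $x\in\mathbb Z^d$ is $\pi(x+K)$. It contains $\pi(x)$ and has diameter at most $h=2rd$. Translating $x$ by $(wy_1-\sum\theta_jy_j,\,y_2,\dots,y_d)$ translates both $\pi(x)$ and the footprint by $y$.

A vector $g$ is a *contact* if the footprint of some $x\in\mathbb Z^d$ contains both $y$ and $y+g$. The contact is *simple* if there is exactly one such $x$. By translation, neither notion depends on $y$, and both are invariant under $g\mapsto-g$. The set $\mathcal D$ of contacts contains $0$ and all $\pm e_i$, and it lies in $[-h,h]^d$. For given $d$ and $r$ there are thus only finitely many possibilities for $\mathcal D$.

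**Definition.** A nonzero vector $v\in L$ is *blocking* if $av\in\operatorname{conv}\mathcal D$, unless $av$ is both a vertex of this polytope and a simple contact.

For $w=1$ we have $\mathcal D=K-K$, and every vertex is simple. In that case $v$ is blocking precisely when $av$ is a point of $\operatorname{conv}(K-K)$ other than a vertex.

A task is *overfull* if its footprint has more than $a$ points in one coset of $L$. Let $\kappa\in[0,1]$ be the fraction of overfull tasks among the $w$ points of a segment. It is the same for all segments.

**Theorem 1.** *There is a constant $C_0=C_0(d,r)$ such that the following holds for every cache and every grid with $n_*\ge C_0R$.*

1. *If $L$ has no blocking vector and $R\ge C_0$, then*
$$\rho\asymp \frac{N}{wR}.$$
*If also $a=1$ or $a\lambda_1>8h\sqrt d$, the upper bound is attained with least-recently-used (LRU) replacement.*

2. *In all other cases, $\rho\asymp N/w+\kappa N$.*

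For one-word lines this says that $\rho\asymp N$ if there is a blocking vector, and $\rho\asymp N/R$ otherwise. We prove the lower bounds in Section 3 and complete the proof in Section 4.

## 3. Lower Bounds for Caches of Limited Associativity

Call a segment $y$ *inner* if $\pi^{-1}(y)-K\subset G$. An inner segment is a whole line. Every $x$ whose footprint contains it belongs to $G$ and reads it. Call $y$ a *$t$-center* if all segments in $y+[-t,t]^d$ are inner.

If $|\pi(x')-\pi(x)|\le t$, then $|x_1'-x_1|\le w(dt+1)$ and $|x_j'-x_j|\le t$ for $j\ge2$. So, for $t\ge1$, the segment $\pi(x)$ is a $t$-center for all but a fraction $Ct/n_*$ of the points $x\in G$. Therefore

$$\#\{t\text{-centers}\}\ge(1-Ct/n_*)\,N/w. \tag{5}$$

Fix an optimal execution, and consider a moment between two tasks. An inner segment is *opened* if it has been read, and *closed* if all its reads are over. It is *live* if it is opened but not closed. It is *reloaded* if it is loaded more than once during the whole execution. There are at most $\rho$ reloaded segments.

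**Lemma 1.** *At any moment, each coset of $L$ contains at most $a$ live segments that are not reloaded. If $g\in\mathcal D$, both $y$ and $y+g$ are inner, and $y$ is closed, then $y+g$ is opened.*

*Proof.* A live segment that is never reloaded is in the cache, and the segments of a coset share one set. For the second statement, some task reads both segments. That task has already run, since $y$ is closed. ∎

In particular, if $y$ is opened and $y+g$ is not, then $y$ is live. We apply this along translates of a single path by vectors of $L$. Corresponding points of these translates all compete for one set.

### 3.1 Dense Sublattices

**Proposition 1.** *If $n_*\ge CR$ for a sufficiently large $C$, then $\rho\ge cN/(wR)$.*

*Proof.* Put $t=C_1R$ and $P=P_t$, where $C_1\ge1$. If $k$ attains the minimum in (1), then (4) gives

$$|P|\ge \frac{c\,t^k}{\lambda_1\cdots\lambda_k}=c\,at\,(t/R)^{k-1}\ge cC_1at,\qquad |P_{2t}|\le C|P|.$$

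We may therefore fix $C_1$ so that

$$|P|\ge3|K|,\qquad 2dt\,a\,|P_{2t}|\le|P|^2/9. \tag{6}$$

For each $v\in P_{2t}$ choose a coordinatewise monotone path $\gamma_0(v)=0,\gamma_1(v),\dots$ from $0$ to $v$ with steps $\pm e_j$. It has at most $2dt$ steps, and each step is a contact.

Let $y$ be a $t$-center. A task opens at most $|K|$ segments, so at some moment between one third and two thirds of $y+P$ is opened. At that moment there are at least $2|P|^2/9$ pairs $(p,p')\in P^2$ for which $y+p$ is opened and $y+p'$ is not.

For such a pair put $v=p'-p$. The path $y+p+\gamma_i(v)$ stays in $y+[-t,t]^d$, and one of its steps goes from an opened segment to an unopened one. Hence $y+p+\gamma_i(v)$ is live for some step $i$.

For fixed $v$ and $i$, different $p$ give different segments in the same coset. By Lemma 1, all but $a$ of the live ones are reloaded. There are at most $2dt|P_{2t}|$ choices of $(v,i)$, so (6) gives

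$$\#\{(p,p',i):\ y+p+\gamma_i(p'-p)\text{ is reloaded}\}\ge|P|^2/9 .$$

Sum this inequality over the $t$-centers. By (5) there are at least $N/(2w)$ of them. Each of the at most $2dt|P|^2$ triples contributes at most $\rho$ to the sum. Hence $\rho\ge N/(36\,d\,wt)$. ∎

### 3.2 Blocking Vectors

A blocking vector need not cause a conflict inside any single task. We show that it nevertheless causes a reload in every region of some fixed size.

**Proposition 2.** *If $L$ has a blocking vector and $n_*\ge C$ for a sufficiently large $C$, then $\rho\ge cN/w$.*

*Proof.* Let $v$ be blocking. Then $a|v|\le h$, so there are only finitely many possible triples $(\mathcal D,a,v)$. The integers $k,m,B,H$ below depend only on this triple and on $|K|$, and are therefore bounded.

We first choose contacts $g_1,\dots,g_k$ such that

$$g_1+\dots+g_k=mv,\qquad m=ka. \tag{7}$$

If $av$ is a vertex of $\operatorname{conv}\mathcal D$, take $k=1$ and $g_1=g=av$. This contact is not simple.

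Otherwise, $av$ lies in the relative interior of a face of positive dimension, possibly the whole polytope. The origin is interior to the polytope and $d\ge2$, so this face has a vertex $g$ that is not parallel to $v$. Write $av$ as a convex combination of the vertices of the face with positive rational weights. Multiplying by a large common denominator gives (7) with $g_1=\dots=g_{|K|}=g$.

Put $B=4a\|v\|_1+1$ and $H=Bm+|K|$. Suppose that $y_0$ is a $t$-center and that $y_0+[-t,t]^d$ contains no reloaded segment. Here $t$ is a constant large enough for this cube to contain all segments used below. We derive a contradiction in three steps.

*Choice of a task.* Consider the string of segments $y_0+jv$, $1\le j\le4H+1$. Join consecutive members by translates of one path with $\|v\|_1$ unit steps. By Lemma 1, applied to each step in both directions, the string changes between opened and unopened at most $2a\|v\|_1$ times at any moment.

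Order the members by opening time, breaking ties arbitrarily. Choose a member $y_*$ that is among neither the first $H$ nor the last $H$, both in this order and in the order of $j$. Let $x$ be the task that opens $y_*$. Label each member *early*, *current* or *late* according as it is opened before, by or after $x$. At most $|K|$ members are current. The bound on changes, applied just before and just after $x$, shows that the labels form at most $B$ runs.

There are at least $Bm$ early members, so some early run has length at least $m$. The same holds for late members. Also, each side of $y_*$ has at least $Bm$ members that are not current, and so contains an early or a late run of length at least $m$. It follows that there are an early run and a late run of that length on opposite sides of $y_*$.

If necessary, change the signs of $v$ and of all $g_i$, so that the early run comes first in the direction of $v$. Let $y$ and $y+Tv$ be the first members of the two runs.

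*A chain of equalities.* The *window* of $y'$ is $\{y'+jv:0\le j<T\}$. Let $\sigma(y')$ be the number of opened segments in it. Moving the window of $y$ by $mv$ removes $m$ early segments and adds $m$ late ones. Both just before and just after $x$, we therefore have

$$\sigma(y)-\sigma(y+mv)=m=ka .$$

On the other hand, Lemma 1 gives $\sigma(y')-\sigma(y'+g_i)\le a$. In view of (7), each of these inequalities along the chain is an equality. At both moments,

$$\sigma(y+g_1+\dots+g_i)=\sigma(y)-ia\qquad(0\le i\le k). \tag{8}$$

The window of $y$ contains $y_*$, so $x$ increases $\sigma(y)$. By (8), $x$ opens a segment in every window of the chain.

*The contradiction.* If $av$ is not a vertex, the windows of $y,y+g,\dots,y+|K|g$ lie on different parallel lines. Then $x$ opens more than $|K|$ segments, which is impossible.

If $av$ is a vertex, consider the moment just after $x$. By Lemma 1 and (8), the window of $y$ has at least $\sigma(y)-a=\sigma(y+g)$ closed segments. Translation by $g$ maps them to opened segments in the window of $y+g$, and hence onto all such segments. The task $x$ has just opened one of these, say $y'+g$, so $y'$ is now closed. No task before $x$ reads $y'+g$, and no task after $x$ reads $y'$. Thus $g$ is simple, again a contradiction.

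Every $t$-center is therefore within distance $t$ of a reloaded segment. By (5), $\rho\ge N/(2w(2t+1)^d)$. ∎

## 4. Tilings of Optimal Order

We partition the tasks into *tiles* and run the tiles one after another. Within a tile, the *period* of a segment is the closed interval from its first read to its last.

**Lemma 2.** *Suppose that within each tile no $a+1$ segments of one coset have periods with a common point. Suppose also that the partition is random, and that each segment is read by at most $1+\varepsilon$ tiles in expectation. Then*

$$\rho\le\varepsilon N/w+(1+\varepsilon)N/n_1 .$$

*Proof.* On a miss in a full set, evict a line that has no segment in its period. Such a line exists, since the requested segment is itself one of the at most $a$ segments of that coset in their periods. With this rule a miss can occur only at the first read of a segment in a tile. Now take expectations, apply (2), and subtract the cold misses. ∎

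For a direct-mapped cache this replacement rule is the only possible one.

### 4.1 Tilted Sweeps

The tiles will be cubes, each swept by a hyperplane. Only a thin slab around the hyperplane has to stay in the cache. We choose its tilt so that it contains few lattice vectors.

Let $v_1$ be a shortest nonzero vector of $L$, and put $h'=h\sqrt d$. For a Euclidean unit vector $\ell$, let $X_t(\ell)$ be the number of $v\in P_t\setminus\mathbb Zv_1$ with $|\ell\cdot v|\le h'$.

**Lemma 3.** *If $t\le R$ and $\ell$ is uniformly distributed, then $\mathbb E X_t\le Cat/R$.*

*Proof.* A vector $v$ lies in the slab with probability at most $C/|v|$. Every vector of $L\setminus\mathbb Zv_1$ has norm at least $\lambda_2$. For $\lambda_2\le s\le R$, formulas (4) and (1) give

$$|P_s|\le C\sum_{k=2}^d\frac{s^k}{\lambda_1\cdots\lambda_k}\le C\sum_{k=2}^d as\,(s/R)^{k-1}\le C\,as^2/R .$$

The shell $s/2<|v|\le s$ thus contributes at most $Cas/R$. Sum over $s=t,t/2,t/4,\dots$, stopping when $s<\lambda_2$. ∎

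**Proposition 3.** *If $L$ has no blocking vector and $R\ge C$ for a sufficiently large $C$, then $\rho=O\bigl(N/(wR)+N/n_1\bigr)$. If $a\lambda_1>8h'$, LRU replacement attains this bound.*

*Proof.* Define a set $\Omega$ of unit vectors as follows.

- If $a\lambda_1>8h'$, require $\ell\cdot v_1\ge\lambda_1/2$.
- If $a\lambda_1\le8h'$, require $\ell\cdot av_1>\ell\cdot g$ for every contact $g\ne av_1$.

In the second case, $av_1$ lies outside $\operatorname{conv}\mathcal D$ or is a vertex of it, so $\Omega$ is open and nonempty. Only finitely many pairs $(\mathcal D,av_1)$ occur in this case. In both cases, therefore, $\Omega$ has probability at least $c$. By Lemma 3 and Markov's inequality, for $t=c_1R$ with a small constant $c_1$ there is an $\ell\in\Omega$ with

$$X_t(\ell)<a/(16h'). \tag{9}$$

Partition $\mathbb Z^d$ into cubes of side $s=\lfloor t\rfloor-2h$, with a uniformly random integer shift. Assign the task $x$ to the cube containing $\pi(x)$. Two segments read by one tile differ by at most $t$. The expected number of tiles reading a given segment is at most $(1+2h/s)^d=1+O(1/R)$.

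The *key* of a task is the minimum of $\ell\cdot y$ over its footprint. Within each tile, order the tasks by key, and break ties by the maximum of $\ell\cdot y$ over the footprint. Within a task, read the segments in increasing order of $\ell\cdot y$. A segment $y$ is read only by tasks with keys in $[\ell\cdot y-h',\ell\cdot y]$. Hence two segments of one coset whose periods meet differ by a vector $v\in P_t$ with $|\ell\cdot v|\le h'$.

Suppose that $a\lambda_1>8h'$. At most $4h'/\lambda_1<a/2$ nonzero multiples of $v_1$ lie in this slab. By (9), so do fewer than $a/2$ other nonzero vectors of $P_t$. Thus fewer than $a$ other segments of the same coset are read during the period of $y$. The hypothesis of Lemma 2 holds, and LRU keeps $y$ in the cache throughout its period.

Suppose that $a\lambda_1\le8h'$. Then (9) gives $X_t(\ell)=0$. If $a+1$ periods in one coset had a common point, two of the segments would be $y$ and $y+jv_1$ with $j\ge a$. We show that these two have disjoint periods.

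A task reading $y$ has key at most $\ell\cdot y$. A task reading $y+jv_1$ has key $\ell\cdot(y+jv_1-g)$ for some contact $g$. This exceeds $\ell\cdot y$, except when $j=a$ and $g=av_1$. In the exceptional case $av_1$ is simple, since $v_1$ is not blocking, so exactly one task has both segments in its footprint. Our rule for ties places this task after every other task that reads $y$, and it reads $y$ before $y+av_1$. So the periods are disjoint, and Lemma 2 applies again. ∎

*Proof of Theorem 1.* Part 1 follows from Propositions 1 and 3, because $N/n_1\le N/(wR)$.

In part 2, one of Propositions 1 and 2 gives $\rho\ge cN/w$. An overfull task whose footprint consists of inner segments incurs a miss. By (5) there are at least $\kappa N/2$ such tasks, so $\rho\ge\kappa N/2-\lceil N/w\rceil$. Together these bounds give $\rho\ge c(N/w+\kappa N)$.

For the upper bound, run tasks with identical footprints consecutively. By (2) there are $O(N/w)$ such groups. A group that is not overfull costs at most $|K|$ misses. There are at most $2\kappa N$ overfull tasks, and each costs at most $|K|$ misses. ∎

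### 4.2 Unfavorable Grids

A fully associative cache has $L=\mathbb Z^d$ and $R=R_0$. For a general cache with the same $M$, formula (3) gives

$$\frac{R_0}{R}\asymp\max_{2\le k\le d}\Bigl(\prod_{i>k}\frac{\lambda_i}{R_0}\Bigr)^{1/(k-1)}. \tag{10}$$

The right side is bounded if $\lambda_d/R_0$ is bounded. For $d\ge3$ the converse follows by taking $k=d-1$, and for $d=2$ we always have $\lambda_2\le z\le R_0$. Theorem 1 now yields the following criterion.

**Corollary 1.** *Consider a sequence of caches and grids with $M\to\infty$ and $n_*\ge C_0R_0$. The optimum $\rho$ is eventually within a constant factor of the fully associative optimum for the same $M$ and $w$ if and only if $\lambda_d/R_0$ is bounded and eventually there is no blocking vector.*

For $d=3$, formula (10) becomes $1/R\asymp M^{-1/2}+\lambda_3/M$. As an illustration, take the 7-point stencil with $a=w=1$, and a large grid with $n_1\equiv n_2\equiv p\pmod S$, where $p$ is large and $p^2$ divides $S$. The lattice has the basis $(p,-1,0)$, $(0,p,-1)$, $(0,0,S/p^2)$.

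- If $S=3p^2$, then $\lambda_1=3$ and the eccentricity has order $\sqrt S$. Still $\rho\asymp NS^{-1/2}$, as in a fully associative cache.
- If $S=p^8$, then $\lambda_1=\lambda_2=p$, so there are no short vectors. Yet $\rho\asymp NS^{-1/4}$.

Another example is a three-dimensional grid with $zw\mid n_1$, as is common with powers of two. Here $R=\min(a,\sqrt M)$. For fixed associativity and a large grid, every schedule then incurs $\Omega(N/(wa))$ replacement misses, however many sets the cache has.

## 5. The Leading Constant

Let $V_+$ be the least volume of a parallelepiped that contains a translate of every footprint. Let $V_-$ be the largest volume of $\operatorname{conv}F$ over footprints $F$ for which $F-F$ generates $\mathbb Z^d$. Such footprints exist: any $x$ with $\pi(x+e_1)\ne\pi(x)$ has one. For $w=1$, these are the volumes of a smallest parallelepiped containing $K$ and of $\operatorname{conv}K$.

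**Theorem 2.** *Fix $d$ and $r$. Consider a sequence of caches and grids with $n_*/R_0\to\infty$ and $\lambda_d/R_0\to0$. Then, whatever the associativity,*

$$(d-1-o(1))\Bigl(\frac{V_-}{M}\Bigr)^{\frac1{d-1}}\le\frac{w\rho}{N}\le(d-1+o(1))\Bigl(\frac{V_+}{M}\Bigr)^{\frac1{d-1}} .$$

*In particular, for the box stencil $K=\{-r,\dots,r\}^d$ and $w\mid n_1$,*

$$\rho=(1+o(1))\;2r(d-1)\Bigl(\frac{\lceil 2r/w\rceil}{M}\Bigr)^{\frac1{d-1}}\frac Nw. \tag{11}$$

For (11), note that all $\theta_j$ vanish when $w\mid n_1$. The footprints are then boxes, the largest having sides $\lceil2r/w\rceil,2r,\dots,2r$, so $V_-=V_+$. The hypothesis on $\lambda_d$ implies $M\to\infty$, and it is automatic for growing fully associative caches. Thus (11) is also the fully associative optimum.

For the 7-point stencil and $w=1$ we have $V_-=4/3$. The parallelepiped

$$|x_1+x_2+x_3|\le1,\qquad|x_1+x_2-x_3|\le1,\qquad|x_1-x_2+x_3|\le1$$

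contains $K$ and has volume $2$. So $\rho\sqrt S/N$ lies asymptotically between $4/\sqrt3\approx2.31$ and $2\sqrt2\approx2.83$.

### 5.1 Long Basis Tiling

We look for $d-1$ lattice vectors that span an almost ideal cross section and that extend to a basis of $L$. Each cache set then receives its lines at well separated times, and the cache works as a cyclic buffer. The following lemma, proved in the Appendix, supplies the vectors.

**Lemma 4.** *Let $T\ge\lambda_d$, and let $p_1,\dots,p_{d-1}\in\mathbb R^d$ have norm at most $T$. Then $L$ has a basis $b_1,\dots,b_d$ with $|b_i-p_i|\le C\sqrt{\lambda_dT}$ for all $i<d$.*

*Proof of the upper bound in Theorem 2.* Let $f$ be a linear map that takes an optimal parallelepiped to a unit cube. Then $|\det f|=1/V_+$, and $|f(g)|\le1$ for every contact $g$. The map can be chosen to depend only on $\mathcal D$, so $f$ and $f^{-1}$ have bounded norms. Put

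$$t_0=(M/V_+)^{1/(d-1)},\qquad\delta=\sqrt{\lambda_d/t_0},\qquad t=(1-\sqrt\delta)\,t_0 .$$

By hypothesis, $\delta\to0$ and $t_0\to\infty$.

Lemma 4, applied to $p_i=tf^{-1}(e_i)$, gives a basis with $f(b_i)=te_i+O(\delta t)$ for $i<d$. The matrix $J$ with columns $f(b_1)/t,\dots,f(b_{d-1})/t,e_d$ equals $I+O(\delta)$. Let $\varphi=J^{-1}f$, with components $\varphi_1,\dots,\varphi_d$. Then $\varphi(b_i)=te_i$ for $i<d$. Also $|\varphi(g)|\le\eta$ for every contact $g$, where $\eta=1+O(\delta)$. Taking determinants gives

$$t^{d-1}|\varphi_d(b_d)|=z\,|\det\varphi|=(1+O(\delta))\,z/V_+ .$$

Consequently, for small $\delta$,

$$a\,|\varphi_d(b_d)|=(1+O(\delta))(1-\sqrt\delta)^{-(d-1)}>\eta. \tag{12}$$

Let $\psi_i(x)$ be the minimum of $\varphi_i$ over the footprint of $x$. Partition $\mathbb R^{d-1}$ into half-open cubes of side $t-\eta$, with a uniformly random shift. Assign $x$ to the cube containing $(\psi_1(x),\dots,\psi_{d-1}(x))$. Within a tile, order the tasks by $\psi_d$.

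On the segments read by one tile, each of $\varphi_1,\dots,\varphi_{d-1}$ varies by less than $t$. Suppose that two distinct such segments differ by $\sum c_ib_i\in L$. Then $c_d\ne0$, since otherwise some $\varphi_i$ would differ by a nonzero multiple of $t$. Their values of $\varphi_d$ therefore differ by at least $|\varphi_d(b_d)|$.

By (12), among any $a+1$ such segments of one coset there are two whose values of $\varphi_d$ differ by more than $\eta$. A segment $y$ is read only while $\psi_d\in[\varphi_d(y)-\eta,\varphi_d(y)]$, so these two have disjoint periods.

Similarly, a task reading $y$ has $\psi_i\in[\varphi_i(y)-\eta,\varphi_i(y)]$ for each $i<d$. The expected number of tiles reading $y$ is thus at most

$$\Bigl(1+\frac{\eta}{t-\eta}\Bigr)^{d-1}=1+\frac{d-1+o(1)}{t_0}.$$

Lemma 2 finishes the proof, because $N/n_1=o(N/(wR_0))$. ∎

### 5.2 Isoperimetric Bound

We use a theorem of Ruzsa [14], in the form given in [2, Theorem 2]. If $F\subset\mathbb Z^d$ is finite and $F-F$ generates $\mathbb Z^d$, then every set $Y\subset\mathbb Z^d$ of $s$ points satisfies

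$$|Y+F|\ge s+(d-o(1))\operatorname{vol}(\operatorname{conv}F)^{1/d}s^{1-1/d}\qquad(s\to\infty). \tag{13}$$

The error term is uniform over our footprints, since they have only finitely many shapes.

*Proof of the lower bound in Theorem 2.* Let $F$ attain $V_-$, and translate it to be the footprint of a point of segment $0$. For each $h$-center $y$, mark one task with footprint $y+F$. By (5), the number of marked tasks is $N'=(1-o(1/R_0))N/w$.

Cut the schedule into rounds containing $s=\lceil(M^d/V_-)^{1/(d-1)}\rceil$ marked tasks each, followed by one incomplete round. By (13), a complete round reads at least $s+(d-o(1))M$ distinct lines. The incomplete round reads at least as many lines as it has marked tasks. At most $M$ lines are present when a round starts. Hence

$$\rho+\lceil N/w\rceil\ge N'+\lfloor N'/s\rfloor\,(d-1-o(1))M-M .$$

Since $s\asymp R_0^d$ and $N/w\ge n_*^d$, we have $N'/s\to\infty$. Also $M/s=(1+o(1))(V_-/M)^{1/(d-1)}$. The bound follows. ∎

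### 5.3 Typical Grid Sizes

The lattice depends only on the residues of $n_1,\dots,n_{d-1}$ modulo $zw$. We call this tuple of residues the *shape* of the array. Let $\tau$ be the divisor function, and recall that $\tau(n)=O_\epsilon(n^\epsilon)$ for every $\epsilon>0$.

**Proposition 4.** *For a uniformly random shape and every $t\ge1$,*

$$\Pr(\lambda_d>t)\le C\Bigl(\frac z{t^d}+\frac{\tau(z)^{d-1}}t\Bigr).$$

*The same bound holds for a uniformly random shape with $w\mid n_1$.*

*Proof.* We may assume that $t$ exceeds a large constant. The dual lattice is

$$L^*=\mathbb Z^d+\mathbb Z\,(1,\mu_2,\dots,\mu_d)/z .$$

Mahler's transference theorem [3, Ch. VIII] gives $\lambda_1(L^*)\lambda_d(L)\le C_2$. If $\lambda_d>t$, there is thus a nonzero $\xi\in L^*$ with $|\xi|\le C_2/t<1$. Write $\xi_1=m/z$. Then $\xi\equiv m(1,\mu_2,\dots,\mu_d)/z$ modulo $\mathbb Z^d$, so $m\ne0$. After a change of sign, $1\le m\le C_2z/t$.

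Put $Q=zw$, $\beta_1=m$, and $\beta_j=mn_1\cdots n_{j-1}$ for $j\ge2$. Since $\beta_j/Q=m\mu_j/z+m\theta_j/Q$, each of $\beta_2,\dots,\beta_d$ is within $2C_2Q/t$ of a multiple of $Q$.

Fix $m$. Given $n_1,\dots,n_{j-1}$, the residue $\beta_{j+1}=\beta_jn_j$ is uniform on a subgroup of $\mathbb Z/Q\mathbb Z$. It is nonzero and within $2C_2Q/t$ of zero with probability at most $4C_2/t$. Summing over $m$, we find that the cases with $\beta_d\not\equiv0\pmod Q$ have total probability $O(z/t^d)$.

If $\beta_d\equiv0\pmod Q$, then $\prod_{j<d}\gcd(n_j,Q)\ge Q/m\ge wt/C_2$. The factors are independent, and each has expectation at most $\tau(Q)\le\tau(z)\tau(w)$. Since $\tau(w)^{d-1}=O(w)$, Markov's inequality bounds the probability of this case by $O(\tau(z)^{d-1}/t)$.

Finally, if $w\mid n_1$, then $L$ is the lattice of the dimensions $n_1/w,n_2,\dots$ with one-word lines. The last statement therefore follows from the case $w=1$. ∎

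Take $t=R_0^{1-1/(2d)}$ and use $z\le R_0^{d-1}$. All but a fraction $O(R_0^{-1/2})$ of the shapes then satisfy $\lambda_d\le t=o(R_0)$. We obtain the following result.

**Corollary 2.** *Let $K$ be a box stencil, $M\to\infty$ and $n_*/R_0\to\infty$. For all but a fraction $O(R_0^{-1/2})$ of the shapes with $w\mid n_1$, the optimal number of replacement misses in a direct-mapped cache is $1+o(1)$ times the optimum in a fully associative cache with the same $M$ and $w$.*

## 6. Related Work and Conclusions

Cache miss equations were introduced by Ghosh, Martonosi and Malik [8]. The problem studied here, the use of the interference lattice and its successive minima, and the idea of sweeping pencils built on a lattice basis come from Frumkin and Van der Wijngaart [6, 7]. On the strength of measurements and of their upper bound, they singled out lattice vectors shorter than the stencil diameter divided by the associativity. Proposition 2 proves a precise form of that rule for all schedules. Proposition 1 exhibits a second, independent obstruction. Lattice tiles for other loop nests appear in [1], and optimal padding for given tiles in [10]. We know of no earlier lower bound for stencils that depends on the lattice and covers every order of evaluation.

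Section 5.2 follows the method of rounds of Hong and Kung [11], which was applied to stencils in [6, 12]. Hupp and Jacob [12] study leading constants for star stencils in a fully associative memory, with a layout of their own choice. Their model charges a write as well as a read for each reload. In our accounting, with $w=1$, their constants for the 7-point stencil are $4/\sqrt3$ from below and $4\sqrt{2/3}\approx3.27$ from above. Theorem 2 recovers the first and lowers the second to $2\sqrt2$. The averaging of translated paths in Proposition 1 is modeled on the isoperimetric argument of Coulhon and Saloff-Coste [4]. Lemma 4 is a version of a theorem of Davenport [5] (see also [13]) with an error bound that is uniform in the lattice.

We have determined the order of the optimal number of replacement misses for one stencil sweep over a large grid, for every associativity, line length and interference lattice. For box stencils on typical aligned arrays we have also determined the leading constant. The exact constant for the 7-point stencil remains open. We have not treated grids thinner than $C_0R$, interference between several arrays, or the loop overhead of the tilted sweeps.

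## Appendix: Long Bases of a Lattice

*Proof of Lemma 4.* The lattice has a basis $c_1,\dots,c_d$ with $|c_j|\le C\lambda_j$ [3, Ch. V]. Put $X_j=T/\lambda_j$, so that $X_1\ge\dots\ge X_d\ge1$. Write the coordinates of $p_1,\dots,p_{d-1}$ in this basis as the columns of a real $d\times(d-1)$ matrix. By Cramer's rule and (3), the entries of row $j$ are $O(X_j)$.

We construct an integer matrix whose row $j$ is within $C\sqrt{X_j}$ of this row, and whose rank is $d-1$ modulo every prime. Its maximal minors are then coprime, so its columns extend to a basis of $\mathbb Z^d$. The corresponding lattice vectors satisfy

$$|b_i-p_i|\le C\sum_j\lambda_j\sqrt{X_j}\le C\sqrt{\lambda_dT},$$

as required.

Choose the rows in the order $j=d,d-1,\dots,1$. After $i$ rows have been chosen, we maintain two properties:

- their rank is at least $i-1$ modulo every prime;
- if $i\le d-1$, their rank is $i$ modulo $2$.

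Suppose that $i\le d-1$ rows have been chosen, and let $j=d-i$. These rows have an odd $i\times i$ minor $\Delta$, where $\Delta=1$ if $i=0$. Their entries are $O(X_j)$, so $|\Delta|\le CX_j^{d-1}$. Modulo a prime not dividing $2\Delta$, the rank is already $i$. It therefore suffices to choose the new row outside the span of the old ones modulo each prime $p\mid2\Delta$ for which that span is a proper subspace.

For each such $p$, take a nonzero linear form over $\mathbb F_p$ that vanishes on the span. Assign $p$ to the last coordinate in which this form has a nonzero coefficient. Choose the entries of the new row from left to right. All the forms will be nonzero on the row if each entry avoids one residue class modulo each prime assigned to it.

Let $\omega$ be the number of primes dividing $2\Delta$. By inclusion and exclusion, any $4^\omega+1$ consecutive integers contain at least

$$(4^\omega+1)2^{-\omega}-2^\omega>0$$

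admissible values. Finally, $4^\omega\le\tau(2|\Delta|)^2\le C\sqrt{X_j}$, so each entry can be chosen within $C\sqrt{X_j}$ of its target. After $d$ rows, the rank is $d-1$ modulo every prime. ∎

## References

1. D. Adjiashvili, U.-U. Haus and A. Tate, *Model-driven automatic tiling with cache associativity lattices*, arXiv:1511.05585.
2. B. Barber and J. Erde, *Isoperimetry in integer lattices*, Discrete Analysis (2018), arXiv:1707.04411.
3. J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer, 1959.
4. T. Coulhon and L. Saloff-Coste, *Isopérimétrie pour les groupes et les variétés*, Rev. Mat. Iberoamericana 9 (1993).
5. H. Davenport, *On a theorem of Furtwängler*, J. London Math. Soc. 30 (1955).
6. M. Frumkin and R. F. Van der Wijngaart, *Efficient cache use for stencil operations on structured discretization grids*, arXiv:cs/0007027. Journal version: *Tight bounds on cache use for stencil operations on rectangular grids*, J. ACM 49 (2002).
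7. M. Frumkin and R. F. Van der Wijngaart, *Minimizing cache misses in scientific computing using isoperimetric bodies*, arXiv:cs/0205062.
8. S. Ghosh, M. Martonosi and S. Malik, *Cache miss equations: an analytical representation of cache misses*, Proc. International Conference on Supercomputing, 1997.
9. M. Henk, *Successive minima and lattice points*, arXiv:math/0204158.
10. C. Hong, W. Bao, A. Cohen, S. Krishnamoorthy, L.-N. Pouchet, F. Rastello, J. Ramanujam and P. Sadayappan, *Effective padding of multidimensional arrays to avoid cache conflict misses*, Proc. PLDI, 2016.
11. J.-W. Hong and H. T. Kung, *I/O complexity: the red-blue pebble game*, Proc. STOC, 1981.
12. P. Hupp and R. Jacob, *Tight bounds for low dimensional star stencils in the parallel external memory model*, arXiv:1205.0606.
13. C. G. Lekkerkerker, *A theorem on the distribution of lattices*, Indag. Math. 23 (1961).
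14. I. Z. Ruzsa, *Sets of sums and commutative graphs*, Studia Sci. Math. Hungar. 30 (1995).
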